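\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Gr}{{\rm Gr}}

\begin{document}

\title{Continuity of Minima: Which Nets Have to Be Checked}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local optimum theorem of Feinberg and Kasyanov~\cite{FK} assumes inf-compactness along all nets converging to a given parameter. This paper proves the theorem with inf-compactness imposed only along a prescribed class of nets, and characterizes the classes for which this is possible. The answers for Hausdorff, regular, and completely regular decision spaces are all different; in the regular case, necessity is proved for regular parameter spaces. In particular, for regular decision spaces and under the usual upper semi-continuity assumptions, sequences suffice on every product of metric spaces, and compact sets suffice on every product of \v{C}ech-complete spaces. For Hausdorff decision spaces, compact sets suffice only on compactly generated spaces.
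\end{abstract}

\section{Introduction and Main Results}

Consider a parameter space $\X$ and a decision space $\Y$, both Hausdorff. A set-valued mapping $\Phi$ assigns to each $z\in\X$ a nonempty set $\Phi(z)\subseteq\Y$. A function $u$ with values in $\overline{\R}=\R\cup\{\pm\infty\}$ is given on the graph $\Gr(\Phi)=\{(z,y):y\in\Phi(z)\}$. The value function, the solution multifunction, and the level sets are
\begin{gather*}
v(z):=\inf_{y\in\Phi(z)}u(z,y),\qquad
\Phi^*(z):=\{y\in\Phi(z):u(z,y)=v(z)\},\\
D_\mu(z):=\{y\in\Phi(z):u(z,y)\le\mu\},\qquad \mu\in\R .
\end{gather*}

Semi-continuity of $u$ at a point is understood relative to $\Gr(\Phi)$. A mapping $F:\X\to2^\Y$ is \emph{upper semi-continuous at $x$} if $\{z:F(z)\subseteq G\}$ is a neighborhood of $x$ for every open $G\supseteq F(x)$. The mapping $\Phi$ is \emph{lower semi-continuous} if $\{z:\Phi(z)\cap W\ne\emptyset\}$ is open for every open $W$, and it is \emph{closed} if its graph is closed. The function $u$ is \emph{$\K$-inf-compact} if $\{(z,y):z\in C,\ y\in D_\mu(z)\}$ is compact for all compact $C\subseteq\X$ and all $\mu\in\R$.

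Fix $x\in\X$. The following condition comes from Bonnans and Shapiro \cite[Proposition~4.4]{BS}.
\begin{itemize}
\item[\textbf{(BS)}] For every open $G\supseteq\Phi^*(x)$, the set $\Phi(z)$ meets $G$ for all $z$ near $x$.
\end{itemize}
The next theorem extends their result, Berge's maximum theorem \cite[p.~116]{Berge}, and its noncompact version by Feinberg, Kasyanov, and Voorneveld \cite[Theorem~1.4]{FKV}.

\begin{theorem}[Local optimum theorem; Feinberg and Kasyanov {\cite[Theorem~7]{FK}}]\label{t:FK}
Let $v(x)<\lambda\in\R$. Suppose that, for every real $\mu\le\lambda$ and every net $z_i\to x$, each net $y_i\in D_\mu(z_i)$ has an accumulation point in $D_\mu(x)$. If $u$ is upper semi-continuous at all points of $\{x\}\times\Phi^*(x)$ and {\rm(BS)} holds, then $v$ is continuous at $x$ and $\Phi^*$ is upper semi-continuous at $x$.
\end{theorem}

\begin{remark}
In \cite{FK} the assumption on nets is expressed as $\K\N$-inf-compactness of a truncated problem. That problem has the feasible set $D_\lambda(z)$ when this set is nonempty, and repeats the problem at $x$ otherwise. Replacing $z_i$ by $x$ whenever $D_\lambda(z_i)=\emptyset$ shows that the two formulations agree. The arXiv version of \cite[Theorem~7]{FK} also asserts that upper semi-continuity of $\Phi^*$ at $x$ implies (BS). This can fail if $\Phi^*$ has empty values; see Example~\ref{e:empty}.
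\end{remark}

Arbitrary nets are hard to control, and two situations are known in which they can be avoided. Sequences suffice if $\X$ and $\Y$ are metrizable \cite[Lemma~2]{FK}. If $\X$ is compactly generated, that is, if every set with relatively open traces on all compact sets is open, then $\K$-inf-compactness suffices \cite[Theorem~1.2 and Corollary~2.2]{FKV}. Some restriction on $\X$ is needed \cite[Example~5.1]{FKV}. Other work goes in different directions. Tian and Zhou~\cite{TZ} and Feinberg, Kasyanov, and Kraemer~\cite{FKK} give necessary and sufficient conditions in terms of generalized semi-continuity of the data. Cotrina, Fierro, and L\'opez~\cite{CFL} study variational approximations of the data.

Here we determine which classes of nets are enough.

\begin{definition}
A class $\cN$ of convergent nets in $\X$ is a \emph{test class} if it contains the restrictions of its members to cofinal subsets of their index sets. A set $H\subseteq\X$ is \emph{$\cN$-open} if every net from $\cN$ whose limit is in $H$ is eventually in $H$. A family $\cH$ of $\cN$-open sets is \emph{regular} if, whenever $z\in H\in\cH$, there is $H'\in\cH$ with $z\in H'\subseteq\overline{H'}\subseteq H$.
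\end{definition}

Equivalently, $H$ is $\cN$-open if no net from $\cN$ lying in $\X\setminus H$ has its limit in $H$. The $\cN$-open sets form a topology that contains the topology of $\X$. A function is \emph{(semi-)continuous along $\cN$} if it is (semi-)continuous for this topology. Closures and neighborhoods always refer to the original topology. The notion of a regular family is modeled on Kelly's regularity of one topology with respect to another~\cite{Kelly}.

The basic test classes are the class $\cN_x$ of all nets converging to $x$, the class $\cS_x$ of all sequences converging to $x$, and the class $\cK$ of all convergent nets that lie in compact subsets of $\X$. For $W\subseteq\Y$ and $\mu\in\R$, put
\[
U(W,\mu):=\{z\in\X: u(z,y)<\mu\text{ for some }y\in\Phi(z)\cap W\}.
\]
Given a test class $\cN$ and $\lambda\in\R$, we use the following assumptions.
\begin{itemize}
\item[\textbf{(K)}] For every real $\mu<\lambda$:
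\begin{itemize}
\item[(i)] $D_\mu(z)$ is compact if $z=x$ or if $z$ is the limit of a net from $\cN$;
\item[(ii)] if $\{z_i\}\in\cN$ converges to $z$, then each net $y_i\in D_\mu(z_i)$ has an accumulation point in $D_\mu(z)$.
\end{itemize}
\item[\textbf{(U)}] The set $U(W,\mu)\setminus\{x\}$ is open for all open $W\subseteq\Y$ and all real $\mu<\lambda$.
\item[\textbf{(U$_\cN$)}] The same sets are $\cN$-open.
\end{itemize}
Assumption (U) is epigraphical upper semi-continuity below $\lambda$ and away from $x$. It holds in the usual setting of Berge's theorem, where $\Phi$ is lower semi-continuous and $u$ is upper semi-continuous at each point of $\Gr(\Phi)$.

We distinguish four kinds of problems:
\begin{itemize}
\item[\textbf{(A1)}] no further assumptions are made;
\item[\textbf{(A2)}] $\Y$ is regular and (U) holds;
\item[\textbf{(A3)}] $\Y$ is completely regular and (U) holds;
\item[\textbf{(A4)}] $\Y$ is completely regular and (U$_\cN$) holds.
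\end{itemize}
They correspond to four properties that involve only $\X$, $x$, and $\cN$:
\begin{itemize}
\item[\textbf{(P1)}] every $\cN$-open set containing $x$ is a neighborhood of $x$;
\item[\textbf{(P2)}] if $\cH$ is a regular family and $x\in H\in\cH$, then $H$ is a neighborhood of $x$;
\item[\textbf{(P3)}] every upper semi-continuous $h:\X\to[0,1]$ that is lower semi-continuous along $\cN$ is continuous at $x$;
\item[\textbf{(P4)}] every $h:\X\to[0,1]$ that is continuous along $\cN$ is continuous at $x$.
\end{itemize}
Clearly (P1)$\Rightarrow$(P2) and (P1)$\Rightarrow$(P4)$\Rightarrow$(P3). Also (P2)$\Rightarrow$(P3), because for $h$ as in (P3) the sets $\{h>t\}$, $t\in\R$, form a regular family.

The next two theorems are the main results.

\begin{theorem}[Local optimum theorem for a test class]\label{t:main}
Let $v(x)<\lambda$ and let {\rm(K)} hold. If {\rm(A$k$)} and {\rm(P$k$)} hold for some $k\in\{1,2,3,4\}$, then:
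\begin{itemize}
\item[\rm(a)] $\Phi^*(x)$ is nonempty and compact, and $v$ is lower semi-continuous at $x$.
\item[\rm(b)] For every open $G\supseteq\Phi^*(x)$ there is a real $\mu>v(x)$ such that $D_\mu(z)\subseteq G$ for all $z$ near $x$.
\item[\rm(c)] Let $u$ be upper semi-continuous at all points of $\{x\}\times\Phi^*(x)$. Then {\rm(BS)} is equivalent to continuity of $v$ at $x$, and it implies upper semi-continuity of $\Phi^*$ at $x$. All three properties are equivalent if $\Phi^*(z)\ne\emptyset$ for all $z$ near $x$.
\end{itemize}
\end{theorem}

Property (P1) always holds for $\cN_x$. Thus Theorem~\ref{t:FK} is contained in the case $\cN=\cN_x$, $k=1$.

\begin{theorem}[Necessity]\label{t:nec}
Suppose that {\rm(P$k$)} fails, and that $\X$ is regular if $k=2$. Then there is a problem with compact-valued $\Phi$ and continuous $u:\X\times\Y\to[0,1]$ that satisfies {\rm(K)} and {\rm(A$k$)} for every $\lambda$, and satisfies {\rm(BS)}, but whose solution multifunction is not upper semi-continuous at $x$. More precisely:
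\begin{itemize}
\item[\rm(a)] for $k=1,3,4$ there is such a problem with $\Y=[0,1]$ and with $v$ discontinuous at $x$; for $k=3$ its mapping $\Phi$ is lower semi-continuous;
\item[\rm(b)] for $k=1,2$ there is such a problem with $u\equiv0$ and with $\Phi$ closed and lower semi-continuous.
\end{itemize}
\end{theorem}

The two counterexamples for $k=1$ show that neither a separation axiom for $\Y$ alone, nor (U) alone, allows (P1) to be weakened. Together they do, as the following corollaries illustrate.

The point $x$ is a \emph{Fr\'echet--Urysohn point} if every set $A$ with $x\in\overline A$ contains a sequence converging to $x$. It is a \emph{$\kappa$-Fr\'echet--Urysohn point} if this is true for open sets $A$. The latter notion is due to Arhangel'skii; see~\cite{GR}.

\begin{corollary}[Sequences and dense sets]\label{c:seq}
Let $v(x)<\lambda$. Conclusions {\rm(a)--(c)} of Theorem~\ref{t:main} hold in each of the following cases:
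\begin{itemize}
\item[\rm(i)] $x$ is a Fr\'echet--Urysohn point and {\rm(K)} holds for $\cS_x$;
\item[\rm(ii)] $x$ is a $\kappa$-Fr\'echet--Urysohn point, {\rm(A2)} holds, and {\rm(K)} holds for $\cS_x$;
\item[\rm(iii)] {\rm(A2)} holds, and {\rm(K)} holds for the nets that converge to $x$ within a fixed dense subset of $\X$.
\end{itemize}
In {\rm(i)} and {\rm(ii)}, the condition on $x$ is necessary for the statement to be true for all problems.
\end{corollary}

Case (ii) applies at every point of an arbitrary product of first-countable spaces; see Lemma~\ref{l:prod}, and Krupski and Kucharski~\cite{KK} for more general factors. It also applies at every point of a locally compact group; see Gabriyelyan and Reznichenko~\cite{GR}.

Call $(\X,\Y)$ a \emph{Berge pair} if the following holds for every lower semi-continuous $\Phi$ and every real-valued $\K$-inf-compact $u$ that is upper semi-continuous at each point of $\Gr(\Phi)$: the function $v$ is continuous, and $\Phi^*$ is upper semi-continuous with nonempty compact values. A space is of \emph{pointwise countable type} if each point lies in a compact set that has a countable base of neighborhoods. First-countable, locally compact, and \v{C}ech-complete spaces are of this type~\cite{Eng}.

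\begin{corollary}[Berge's maximum theorem under $\K$-inf-compactness]\label{c:berge}\leavevmode
\begin{itemize}
\item[\rm(i)] $(\X,\Y)$ is a Berge pair for all Hausdorff $\Y$ if and only if $\X$ is compactly generated.
\item[\rm(ii)] $(\X,\Y)$ is a Berge pair for all regular $\Y$ if $\cK$ satisfies {\rm(P2)} at every point. This condition is necessary if $\X$ is regular. It holds for every product of spaces of pointwise countable type.
\item[\rm(iii)] $(\X,\Y)$ is a Berge pair for all completely regular $\Y$ if and only if every upper semi-continuous $h:\X\to[0,1]$ with continuous restrictions to compact sets is continuous.
\end{itemize}
\end{corollary}

The ``if'' part of (i) is \cite[Theorem~1.2]{FKV}. Statement (iii) covers all \emph{$k_\R$-spaces}, that is, spaces on which every real function with continuous restrictions to compact sets is continuous. Examples~\ref{e:prod} and~\ref{e:jones} show that (i)--(iii) describe three different classes of completely regular spaces.

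Theorem~\ref{t:main} reduces what has to be verified: its proof recovers the condition on all nets converging to $x$ at every level below $\lambda$. The last theorem also applies to problems in which no level set above $v(x)$ is compact, such as the minimization of the norm of an infinite-dimensional Banach space. Suppose that all nets from $\cN$ converge to $x$, and consider the following conditions.
\begin{itemize}
\item[\textbf{(M)}] If $\{z_i\}\in\cN$, $y_i\in\Phi(z_i)$, and $\limsup_iu(z_i,y_i)\le v(x)$, then $u(z_i,y_i)\to v(x)$ and $\{y_i\}$ has an accumulation point in $\Phi^*(x)$.
\item[\textbf{(Q1)}] If $A_1\supseteq A_2\supseteq\cdots$ are subsets of $\X\setminus\{x\}$ and $x\in\bigcap_n\overline{A_n}$, then there are $\{z_i\}\in\cN$ and integers $n_i\to\infty$ with $z_i\in A_{n_i}$.
\item[\textbf{(Q2)}] The same is true whenever the sets $A_n$ are open.
\end{itemize}

\begin{theorem}[Local optimum theorem without compact level sets]\label{t:min}
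Let the test class $\cN$ consist of nets converging to $x$ and contain the constant sequence $x$. Let $v(x)<\lambda$, let $\Phi^*(x)$ be compact, and let {\rm(M)} hold. If {\rm(A$k$)} and {\rm(Q$k$)} hold for some $k\in\{1,2\}$, then conclusions {\rm(a)--(c)} of Theorem~\ref{t:main} hold. If {\rm(Q$k$)} fails, then conclusion {\rm(b)} fails for some problem satisfying the remaining assumptions.
\end{theorem}

Condition (M) is a form of Zolezzi's extended well-posedness~\cite{Zol}. For $\cN_x$, which always satisfies (Q1), and for sequences in metric spaces, its sufficiency is a standard fact of that theory. The contribution of Theorem~\ref{t:min} is the description of the admissible classes. By Lemma~\ref{l:prod}, the class $\cS_x$ satisfies (Q2) on every product of first-countable spaces.

\section{Properties of Level Sets and Test Classes}

For an open set $G\subseteq\Y$, possibly empty, put
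\[
H(G,\mu):=\{z\in\X:D_\mu(z)\subseteq G\}.
\]
Let $L$ consist of $x$ and the limits of the nets from $\cN$.

\begin{lemma}\label{l:open}
Let {\rm(K)} hold, let $G$ be open, and let $\mu<\lambda$. Then $H(G,\mu)$ is $\cN$-open. If $z\in L\cap H(G,\mu)$, then $z\in H(G,\nu)$ for all $\nu>\mu$ close enough to $\mu$.
\end{lemma}

\begin{proof}
Let $\{z_i\}\in\cN$ lie outside $H(G,\mu)$ and converge to $z$. Choose $y_i\in D_\mu(z_i)\setminus G$. By (K)(ii), this net has an accumulation point in $D_\mu(z)$, which lies outside $G$. Thus $z\notin H(G,\mu)$.

For $z\in L\cap H(G,\mu)$, the nested compact sets $D_\nu(z)\setminus G$, $\mu<\nu<\lambda$, have empty intersection. Hence one of them is empty.
\end{proof}

\begin{lemma}\label{l:key}
Let {\rm(K)}, {\rm(A$k$)}, and {\rm(P$k$)} hold. If $G$ is open, $\mu<\lambda$, and $x\in H(G,\mu)$, then $H(G,\mu)$ is a neighborhood of $x$.
\end{lemma}

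\begin{proof}
For $k=1$ this follows from Lemma~\ref{l:open}.

Let $k=2$. Let $\cH$ consist of all sets $H(G,\mu)$ as in the statement and of all singletons $\{z\}$ with $z\notin L$. These sets are $\cN$-open, and it suffices to show that $\cH$ is regular. At a point $z\notin L$ we can always take the closed set $H'=\{z\}$.

So let $z\in L\cap H(G,\mu)$. The compact set $D_\mu(z)\cup D_\mu(x)$ lies in $G$. Since $\Y$ is regular, it lies in an open set $G'$ with $\overline{G'}\subseteq G$. By Lemma~\ref{l:open}, there is $\nu\in(\mu,\lambda)$ with $z,x\in H(G',\nu)$. In particular, $H(G',\nu)\in\cH$. The definitions give
\[
H(G',\nu)\subseteq\X\setminus U(\Y\setminus\overline{G'},\nu)\subseteq H(G,\mu).
\]
The set $U(\Y\setminus\overline{G'},\nu)$ does not contain $x$, so it is open by (U). Therefore $\overline{H(G',\nu)}\subseteq H(G,\mu)$, as required.

Let $k=3$ or $k=4$. Choose $\nu\in(\mu,\lambda)$ with $D_\nu(x)\subseteq G$. Since $D_\nu(x)$ is compact and $\Y$ is completely regular, there is a continuous $g:\Y\to[0,1]$ equal to $1$ on $D_\nu(x)$ and to $0$ outside $G$. Let $\psi:\overline\R\to[0,1]$ equal $0$ on $[-\infty,\mu]$, equal $1$ on $[\nu,+\infty]$, and be affine on $[\mu,\nu]$. Set
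\[
h(z):=\inf_{y\in\Phi(z)}\max\{g(y),\psi(u(z,y))\}.
\]
Then $h(x)=1$ and $\{h>0\}\subseteq H(G,\mu)$. For $t\in(0,1]$ and $\mu_t:=\mu+t(\nu-\mu)$,
\[
\{h<t\}=U(\{g<t\},\mu_t),
\]
and this set does not contain $x$. Hence $h$ is upper semi-continuous if $k=3$, and upper semi-continuous along $\cN$ if $k=4$.

Now let $\{z_i\}\in\cN$ converge to $z$, and let $h(z_i)\le s<1$ for all $i$. For $t\in(s,1]$, choose $y_i\in D_{\mu_t}(z_i)$ with $g(y_i)<t$. By (K)(ii), there is an accumulation point $y\in D_{\mu_t}(z)$, and $g(y)\le t$. Thus $h(z)\le t$. Letting $t\downarrow s$ gives $h(z)\le s$, so $h$ is lower semi-continuous along $\cN$. By (P$k$), $h$ is continuous at $x$, and $\{h>0\}$ is a neighborhood of $x$.
\end{proof}

The next lemma is the main construction. It realizes prescribed $\cN$-open sets as upper inverse images under a lower semi-continuous mapping. It also converts regularity of the family into regularity of the decision space.

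\begin{lemma}\label{l:real}
Let $\cH$ be a family of $\cN$-open sets. There are a Hausdorff space $\Y$ and a closed, lower semi-continuous mapping $\Phi$ with nonempty compact values such that:
\begin{itemize}
\item[\rm(i)] if $\{z_i\}\in\cN$ converges to $z$, then each net $y_i\in\Phi(z_i)$ has an accumulation point in $\Phi(z)$;
\item[\rm(ii)] for every $H\in\cH$ there is an open $G_H\subseteq\Y$ with $H=\{z:\Phi(z)\subseteq G_H\}$.
\end{itemize}
If the space $\X$ and the family $\cH$ are regular, then $\Y$ is regular.
\end{lemma}

\begin{proof}
Let $\tau$ be the topology of $\X$. Let $\Y$ be the set of pairs $(z,\cF)$, where $z\in\X$ and $\cF\subseteq\tau$ is a possibly empty family with two properties: all its members contain $z$, and every open superset of a member is a member. Put $\pi(z,\cF):=z$ and $\Phi(z):=\pi^{-1}(z)$. Give $\Y$ the topology generated by the sets
\begin{align*}
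P(V)&:=\{(z,\cF):V\in\cF\}, && V\in\tau,\\
Q(V)&:=\{(z,\cF):z\in V,\ V\notin\cF\}, && V\in\tau,\\
G_H&:=\{(z,\cF):V\notin\cF\text{ for some open }V\supseteq\X\setminus H\}, && H\in\cH.
\end{align*}

\emph{Separation and closedness.} The sets $P(V)$ and $Q(V)$ partition $\pi^{-1}(V)$. Hence $\pi$ is continuous. Since $\X$ is Hausdorff, $\Phi$ is closed, and points in different fibers have disjoint neighborhoods. Two points of the same fiber are separated by $P(V)$ and $Q(V)$, where $V$ belongs to exactly one of their families. So $\Y$ is Hausdorff.

\emph{Statement} (ii). If $z\in H$, then $V=\X\setminus\{z\}$ shows that $\Phi(z)\subseteq G_H$. If $z\notin H$, then every open $V\supseteq\X\setminus H$ contains $z$. Consequently,
\begin{equation}\label{eq:G}
G_H=\pi^{-1}(H)\cup\bigcup\{Q(V):V\in\tau,\ V\supseteq\X\setminus H\}.
\end{equation}
The point $(z,\{V\in\tau:z\in V\})$ lies in no set $Q(V)$. So it lies outside $G_H$ when $z\notin H$. This proves (ii).

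\emph{Statement} (i) \emph{and compactness.} Let $y_i=(z_i,\cF_i)$, where either $\{z_i\}\in\cN$ converges to $z$, or $z_i\equiv z$. In both cases $z_i$ is eventually in each $\cN$-open set containing $z$. This property is inherited by subnets, so we may pass to a universal subnet. Put
\[
\cF:=\{V\in\tau:z\in V\text{ and eventually }V\in\cF_i\},\qquad y:=(z,\cF)\in\Phi(z).
\]
If $y\in P(V)$, then eventually $y_i\in P(V)$. If $y\in Q(V)$, then eventually $z_i\in V$ and, by universality, eventually $V\notin\cF_i$. So eventually $y_i\in Q(V)$. If $y\in G_H$, then by \eqref{eq:G} either $y\in Q(V)\subseteq G_H$ for some $V$, or $z\in H$. In the latter case eventually $z_i\in H$, because $H$ is $\cN$-open. In both cases eventually $y_i\in G_H$. Thus $y_i\to y$. This proves (i) and the compactness of $\Phi(z)$.

\emph{Lower semi-continuity.} Fix $y=(z,\cF)$ and define
\[
s(w):=(w,\{V\in\cF:w\in V\})\in\Phi(w),\qquad w\in\X.
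\]
Then $s(z)=y$. If $y\in P(V)$, then $z\in V$ and $s(V)\subseteq P(V)$. The same holds with $Q$ in place of $P$. If $y\in G_H$, then $s(\X)\subseteq G_H$, because the second coordinate of $s(w)$ is a subfamily of $\cF$. So the selection $s$ is continuous at $z$. As $y$ was arbitrary, $\Phi$ is lower semi-continuous.

\emph{Regularity.} Let $\X$ and $\cH$ be regular. It suffices to find a closed neighborhood of $y=(z,\cF)$ inside each generating set that contains $y$. If $y\in P(V)$, take a closed neighborhood $C\subseteq V$ of $z$. Then
\[
\pi^{-1}(C)\cap P(V)=\pi^{-1}(C)\setminus Q(V)
\]
is such a neighborhood. The case $y\in Q(V)$ is symmetric.

By \eqref{eq:G}, it remains to consider $y\in G_H$ with $z\in H$. Choose $H'\in\cH$ with $z\in H'\subseteq\overline{H'}\subseteq H$, and put $V:=\X\setminus\overline{H'}$. Then
\[
y\in G_{H'}\subseteq\Y\setminus P(V)\subseteq G_H .
\]
The first inclusion holds because a family that contains $V$ also contains every open superset of $\X\setminus H'$. The second holds because $V\supseteq\X\setminus H$. So $\Y\setminus P(V)$ is the required neighborhood.
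\end{proof}

The remaining two lemmas verify the conditions on test classes in concrete cases.

\begin{lemma}\label{l:point}
Suppose that all nets from $\cN$ converge to $x$. Then {\rm(P1)} holds if and only if every set $A\subseteq\X\setminus\{x\}$ with $x\in\overline A$ contains a net from $\cN$. Each of {\rm(P2)} and {\rm(P3)} holds if and only if this is true for open sets $A$.
\end{lemma}

\begin{proof}
A set containing $x$ is $\cN$-open exactly when its complement contains no net from $\cN$. This gives the first statement.

Assume the condition for open sets. Let $x\in H'\subseteq\overline{H'}\subseteq H$, where $H'$ is $\cN$-open. The open set $A=\X\setminus\overline{H'}$ contains no net from $\cN$, so $x\notin\overline A$. Thus $H$ is a neighborhood of $x$. This gives (P2), and hence (P3).

Finally, assume (P3), and let an open set $A\subseteq\X\setminus\{x\}$ contain no net from $\cN$. Applying (P3) to the indicator of $\X\setminus A$ gives $x\notin\overline A$.
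\end{proof}

The next proof uses the classical device of changing finitely many coordinates at a time; compare Mr\'owka~\cite{Mr} and Noble~\cite{Noble}. Part (i) is essentially known.

\begin{lemma}\label{l:prod}
Let $\X=\prod_{s\in S}X_s$, where $S$ is an arbitrary set, and let $x\in\X$.
\begin{itemize}
\item[\rm(i)] If all $X_s$ are first-countable, then $\cS_x$ satisfies {\rm(Q2)}. In particular, $x$ is a $\kappa$-Fr\'echet--Urysohn point.
\item[\rm(ii)] If all $X_s$ are of pointwise countable type, then $\cK$ satisfies {\rm(P2)}.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K_s\ni x_s$ be compact sets with decreasing bases $\{O_{s,n}\}_{n\ge1}$ of open neighborhoods, and let $K=\prod_sK_s$. Let $A_n$ be open sets with $x\in\overline{A_n}$. We claim that there are $z^n\in A_n$ such that every open set containing $K$ contains $z^n$ for all large $n$.

Put $S_0=\emptyset$. Given a finite set $S_{n-1}$, choose $w\in A_n$ with $w_s\in O_{s,n}$ for $s\in S_{n-1}$. Since $A_n$ is open, there is a finite $S_n\supseteq S_{n-1}$ such that $A_n$ contains all points that agree with $w$ on $S_n$. Let $z^n$ agree with $w$ on $S_n$ and with $x$ elsewhere. For each $s$, the relation $z^n_s\in O_{s,n}$ can fail only if $s\in S_n\setminus S_{n-1}$, hence for at most one $n$. By Wallace's theorem \cite[Theorem~3.2.10]{Eng}, every open set containing $K$ contains a set $\{z:z_s\in O_{s,m}\text{ for }s\in F\}$ with $F$ finite. The claim follows. Taking $K_s=\{x_s\}$ gives (i).

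For (ii), we first show that $K_s$ can be shrunk into any open neighborhood $O$ of $x_s$. Take a continuous $f:K_s\to[0,1]$ with $f(x_s)=0$ and $f=1$ on $K_s\setminus O$, and put $K_s'=f^{-1}(0)$. Choose disjoint open sets $B_n\supseteq K_s'$ and $B_n'\supseteq\{f\ge1/n\}$ in $X_s$. If $N\supseteq K'_s$ is open, then $K_s\subseteq N\cup B_n'$ for some $n$. Hence $O_{s,m}\cap B_n\subseteq N$ for some $m$. So $K_s'$ has a countable base of neighborhoods.

Now let $x\in H'\subseteq\overline{H'}\subseteq H$, where $H'$ is $\cK$-open. The $\cK$-open sets are exactly the sets with relatively open traces on all compact sets. So $H'\cap K$ is a neighborhood of $x$ in $K$. After shrinking finitely many $K_s$, we may assume that $K\subseteq H'$.

Suppose that $x$ is in the closure of $A=\X\setminus\overline{H'}$, and apply the claim with $A_n=A$. The set $C=K\cup\{z^n:n\ge1\}$ is compact. Hence $H'\cap C=N\cap C$ for some open $N\supseteq K$. Then $z^n\in H'$ for large $n$, contrary to $z^n\in A$. So $H$ is a neighborhood of $x$.
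\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The set $\Phi^*(x)$ is the intersection of the nested nonempty compact sets $D_\mu(x)$, $v(x)<\mu<\lambda$. So it is nonempty and compact, and every open $G\supseteq\Phi^*(x)$ contains one of these sets. Lemma~\ref{l:key} now gives (b). If $\mu<v(x)$ is real, then $x\in H(\emptyset,\mu)$, and Lemma~\ref{l:key} shows that $v\ge\mu$ near $x$. This proves (a).

We derive (c) from (a) and (b) alone. The first step follows \cite[p.~291]{BS} and \cite[Theorem~4]{FK}. Assume (BS), and let $\mu>v(x)$ be real. Each $y\in\Phi^*(x)$ gives an open rectangle containing $(x,y)$ on whose intersection with $\Gr(\Phi)$ we have $u<\mu$. By compactness, there are open sets $O\ni x$ and $G\supseteq\Phi^*(x)$ with $u<\mu$ on $(O\times G)\cap\Gr(\Phi)$. By (BS), $v<\mu$ near $x$. Together with (a), this shows that $v$ is continuous at $x$.

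Conversely, let $v$ be continuous at $x$. Given an open $G\supseteq\Phi^*(x)$, take $\mu$ from (b). For $z$ near $x$ we have $v(z)<\mu$, and therefore
\[
D_\mu(z)\neq\emptyset,\qquad \Phi^*(z)\subseteq D_\mu(z)\subseteq G\cap\Phi(z).
\]
This gives both (BS) and upper semi-continuity of $\Phi^*$ at $x$. Finally, if $\emptyset\ne\Phi^*(z)\subseteq G$, then $\Phi(z)$ meets $G$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:nec}]
(a) We choose $h:\X\to[0,1]$ as follows. For $k=1$, it is the indicator of a set violating (P1). For $k=3$, it is a function violating (P3). For $k=4$, it is $1-|f-f(x)|$, where $f$ violates (P4). In each case $h$ is lower semi-continuous along $\cN$, upper semi-continuous at $x$, and discontinuous at $x$.

Put $\Y=[0,1]$, $\Phi(z)=[h(z),1]$, and $u(z,y)=y$. Then $v=h$ and $\Phi^*(z)=\{h(z)\}$. So $v$ is discontinuous at $x$, and $\Phi^*$ is not upper semi-continuous at $x$.

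All level sets are compact. If $\{z_i\}\in\cN$ converges to $z$, then every accumulation point $y\in[0,1]$ of a net $y_i\in D_\mu(z_i)$ satisfies $h(z)\le\liminf_ih(z_i)\le y\le\mu$. Thus (K) holds. Condition (BS) holds because $\max\{h(z),h(x)\}\in\Phi(z)$ tends to $h(x)$ as $z\to x$.

Finally, let $W\subseteq[0,1]$ be open and put $W'=\{y\in W:y<\mu\}$. The set $U(W,\mu)$ is empty if $W'=\emptyset$, equals $\X$ if $1\in W'$, and equals $\{h<\sup W'\}$ otherwise. So it is open for $k=3$ and $\cN$-open for $k=4$. Hence (A$k$) holds. For $k=3$, taking $\mu=2$ shows that $\Phi$ is lower semi-continuous.

(b) Let $H\ni x$ violate (P$k$). Take $\cH=\{H\}$ if $k=1$, and take a regular family $\cH$ containing $H$ if $k=2$. Let $\Y$ and $\Phi$ be given by Lemma~\ref{l:real}, and let $u\equiv0$. Each set $D_\mu(z)$ is empty or equals $\Phi(z)$, according to whether $\mu<0$ or $\mu\ge0$, so (K) holds. Lower semi-continuity of $\Phi$ gives (U) and (BS). The space $\Y$ is regular if $k=2$. But $\Phi^*=\Phi$, and the set $\{z:\Phi^*(z)\subseteq G_H\}=H$ contains $x$ without being a neighborhood of $x$.
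\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:seq}]
By Lemma~\ref{l:point}, the class $\cS_x$ satisfies (P1) exactly at Fr\'echet--Urysohn points. It satisfies each of (P2) and (P3) exactly at $\kappa$-Fr\'echet--Urysohn points. So Theorem~\ref{t:main} gives (i) and (ii), and Theorem~\ref{t:nec}(a) with $k=1$ and $k=3$ gives necessity. If $T$ is dense and $A$ is open, then $\overline{A\cap T}=\overline A$. Hence the class in (iii) satisfies (P2) by Lemma~\ref{l:point}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:berge}]
We first note that $u$ is $\K$-inf-compact if and only if (K) holds for $\cK$ and all $\lambda$. Necessity is immediate. For sufficiency, consider a net $(z_i,y_i)$ with $y_i\in D_\mu(z_i)$ and with $z_i$ in a compact set $C$. Pass to a subnet with $z_i\to z\in C$. Then (K)(ii) gives an accumulation point $(z,y)$ with $y\in D_\mu(z)$.

For $\cK$, property (P1) at all points says that $\X$ is compactly generated, and (P3) at all points is the condition in (iii). The problems in the definition of a Berge pair satisfy (U) and $v<+\infty$. They satisfy (BS) as soon as $\Phi^*(x)\ne\emptyset$, because $\Phi$ is lower semi-continuous. So Theorem~\ref{t:main} with $k=1,2,3$ gives the three sufficiency statements. Necessity follows from Theorem~\ref{t:nec}(b) for $k=1,2$ and from Theorem~\ref{t:nec}(a) for $k=3$. The statement on products is Lemma~\ref{l:prod}(ii).
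\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:min}]
Applying (M) to the constant sequence $x$ and a minimizing sequence shows that $\Phi^*(x)\ne\emptyset$. Let $\mu<v(x)$ be real and put $A=U(\Y,\mu)=\{v<\mu\}$. Then $x\notin A$, and $A$ is open if $k=2$. By (M), $A$ contains no net from $\cN$. By (Q$k$) with $A_n=A$, we get $x\notin\overline A$. This proves (a).

Let $G\supseteq\Phi^*(x)$ be open. If $k=1$, put $W=\Y\setminus G$. If $k=2$, choose an open $G'\supseteq\Phi^*(x)$ with $\overline{G'}\subseteq G$, and put $W=\Y\setminus\overline{G'}$. In both cases $W\supseteq\Y\setminus G$ and $\overline W\cap\Phi^*(x)=\emptyset$. Take reals $\mu_n<\lambda$ that decrease strictly to $v(x)$, and put $A_n=U(W,\mu_n)$.

There are no $\{z_i\}\in\cN$ and $n_i\to\infty$ with $z_i\in A_{n_i}$. Otherwise we could choose $y_i\in\Phi(z_i)\cap W$ with $u(z_i,y_i)<\mu_{n_i}$, contrary to (M). The constant sequence therefore shows that $x\notin A_n$ for all large $n$. For these $n$, the set $A_n$ is open if $k=2$. By (Q$k$), $x\notin\overline{A_n}$ for some $n$. For $z\notin A_n$ we have $D_{\mu_{n+1}}(z)\subseteq G$. This proves (b), and (c) follows as in the proof of Theorem~\ref{t:main}.

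Now let sets $A_n$ violate (Q$k$). Take the discrete space $\Y=\{0,1,2,\dots\}$, and put
\[
\Phi(z)=\{0\}\cup\{n\ge1:z\in A_n\},\qquad u(z,0)=0,\qquad u(z,n)=1/n\quad(n\ge1).
\]
Then $v\equiv0$, $\Phi^*\equiv\{0\}$, and (U) holds if the sets $A_n$ are open. A net as in (M) satisfies $u(z_i,y_i)\to0$. If $0$ were not an accumulation point of $\{y_i\}$, we would have $y_i\to\infty$ and, on a tail of the index set, $z_i\in A_{y_i}$. This is excluded by the choice of the sets $A_n$, so (M) holds. However, $n\in D_\mu(z)$ whenever $\mu\ge1/n$ and $z\in A_n$. Thus (b) fails for $G=\{0\}$.
\end{proof}

\section{Examples and Counterexamples}

The first example explains why the last assertion of Theorem~\ref{t:main}(c) requires nonempty solution sets.

\begin{example}\label{e:empty}
Let $\X=[0,1]$, $\Y=\R$, $u(z,y)=y$, $\Phi(0)=\{0\}$, and $\Phi(z)=(2,3)$ for $z>0$. Take $x=0$ and $\lambda=1$. The function $u$ is continuous. The assumption on nets in Theorem~\ref{t:FK} holds, since $D_1(z)=\emptyset$ for $z>0$. The mapping $\Phi^*$ is upper semi-continuous at $0$, since $\Phi^*(z)=\emptyset$ for $z>0$. But (BS) fails, $v(0)=0$, and $v(z)=2$ for $z>0$.
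\end{example}

The second example separates Hausdorff from regular decision spaces.

\begin{example}\label{e:prod}
Let $\X=\R^S$ with $S$ uncountable. This space is not compactly generated \cite[Chapter~7, Problem~J]{Kelley}. By Corollary~\ref{c:berge}, $(\X,\Y)$ is a Berge pair for every regular $\Y$, but not for every Hausdorff $\Y$.

By Corollary~\ref{c:seq}(ii), for regular $\Y$ it is even enough to check (K) along sequences, provided that (U) holds. To see that (U) is needed, let $\Y$ be a singleton and let $x_s=1$ for all $s$. Put $u=0$ at parameters with countable support, and $u=1$ elsewhere. Then (K) holds for $\cS_x$, but $v(x)=1$ and $v=0$ on a dense set.
\end{example}

The third example separates regular from completely regular decision spaces. It uses the gluing construction of Jones~\cite{Jones}.

\begin{example}\label{e:jones}
We construct a completely regular $k_\R$-space $\X$ and a regular space $\Y$ that do not form a Berge pair.

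Let $N$ be the Sorgenfrey plane, which is completely regular, first-countable, and not normal. Choose disjoint closed sets $A_0,A_1\subseteq N$ whose closures in $\beta N$ have a common point $p$. For $n\in\mathbb Z$ put $A_n=A_{n\bmod2}$. Take copies $N_n$ of $N$, $n\in\mathbb Z$, and glue $N_n$ to $N_{n+1}$ along $A_n$. Call the quotient space $M$. Let $\Y=M\cup\{\infty\}$, where $M$ is open and the sets $E_n=\Y\setminus\bigcup_{|m|\le n}N_m$ form a base at $\infty$. The space $\Y$ is first-countable, and $\overline{E_{n+1}}\subseteq E_n$.

A function $\varphi\in C(N)$ that vanishes on $A_{n+1}$ defines a continuous function on $\Y$, equal to $\varphi$ on $N_n$ and on $N_{n+1}$, and to zero elsewhere. If $\varphi$ vanishes on $A_0\cup A_1$, it can also be placed on a single copy. These functions separate each point of $M$ from the closed sets that do not contain it. Hence $\Y$ is regular and Hausdorff. Let $\X$ be the set $\Y$ with the weak topology generated by $C(\Y)$. Then $\X$ is completely regular and Hausdorff, $C(\X)=C(\Y)$, and $M$ is an open subspace of $\X$.

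\emph{The point $\infty$ lies in the closure of $N_0$ in $\X$.} For bounded $f\in C(\Y)$, let $f_n\in C(\beta N)$ extend $f|_{N_n}$. Since $f_n=f_{n+1}$ on $A_n$, we have $f_n(p)=f_{n+1}(p)$. Since $f_n\to f(\infty)$ uniformly, $f_0(p)=f(\infty)$. So a net in $N_0$ that converges to $p$ in $\beta N$ converges to $\infty$ in $\X$.

\emph{Every compact set $C\subseteq\X$ is compact in $\Y$.} Since $C$ is closed in $\Y$, it suffices to show that each set $C\cap N_n$ is compact. Suppose that one of them is not. Then one of its projections to the Sorgenfrey line has noncompact closure. That line is Lindel\"of and normal, so some $f\in C(N)$ is unbounded on $C\cap N_n$. Since $A_0\cap A_1=\emptyset$, there are $m\in\{n,n+1\}$ and points $a_j\in(C\cap N_n)\setminus A_m$ with $|f(a_j)|>j$. Choose nonnegative $\varphi_j\in C(N)$ with $\varphi_j(a_j)=j$ that vanish on $A_m\cup\{|f|\le j\}$. The sum $\varphi=\sum_j\varphi_j$ is locally finite and vanishes on $A_m$. Placed on $N_{m-1}\cup N_m$, it gives a function in $C(\X)$ that is unbounded on $C$. This is a contradiction.

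Thus the topologies of $\X$ and $\Y$ have the same compact sets and agree on them. Since $\Y$ is first-countable, a real function with continuous restrictions to these sets belongs to $C(\Y)=C(\X)$. So $\X$ is a $k_\R$-space. By Corollary~\ref{c:berge}(iii), it forms a Berge pair with every completely regular space.

Now put $\Phi(z)=\{z,\infty\}\subseteq\Y$ and $u\equiv0$. For an open $W\subseteq\Y$, the set $\{z:\Phi(z)\cap W\ne\emptyset\}$ equals $\X$ if $\infty\in W$, and equals $W\subseteq M$ otherwise. So $\Phi$ is lower semi-continuous. The function $u$ is $\K$-inf-compact, because the two topologies agree on compact sets. But $\Phi^*(\infty)\subseteq E_0$, while $\Phi^*(z)\not\subseteq E_0$ for $z\in N_0$. Hence $\Phi^*$ is not upper semi-continuous at $\infty$.
\end{example}

The last example shows that, for balls with the weak topology, the answer depends only on the geometry of the Banach space.

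\begin{example}
Let $\X$ be the closed unit ball of a Banach space $E$ with the weak topology. If $E$ contains no isomorphic copy of $\ell_1$, then every point of $\X$ is a Fr\'echet--Urysohn point \cite[Theorem~1.8]{GKP}. By Corollary~\ref{c:seq}(i), sequences suffice for every Hausdorff $\Y$.

If $E$ contains a copy of $\ell_1$, then by \cite[Theorem~1.9]{GKP} some set $\mathcal C\subseteq C(\X)$ is compact in the compact-open topology but not equicontinuous at some point $x$. The function
\[
h(z)=1-\min\Bigl\{1,\ \sup_{f\in\mathcal C}|f(z)-f(x)|\Bigr\}
\]
is upper semi-continuous and is discontinuous at $x$. Its restrictions to compact sets are continuous by the Arzel\`a--Ascoli theorem. So $\cK$ violates (P3), and by Theorem~\ref{t:nec}(a) even $(\X,[0,1])$ is not a Berge pair.
\end{example}

\end{document}
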